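# From Row Counts to Group Counts: Limits of Distinct Combination Estimation with a Perfect SPJ Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal distributions, selectivity estimates and query-time sampling have all been proposed to improve GROUP-BY estimation. We bound what they can achieve together in the worst case. An estimator receives exact marginals and $n$ sampled rows of an $N$-row table. It may also make $q$ adaptive calls, each returning the exact cardinality and a random answer of a bounded-size selection or self-join query with comparison predicates. For a fixed schema and $1\le q\le n\le cN$, with $c$ a small constant, we prove that its Q-error is at least $1+\Omega(\Delta)$, where $\Delta^2=(N/n)^{1-1/\rho}/q$. Here $\rho>1$ is a fractional edge cover number determined by the marginals and the filter. For $n=q$ we achieve $O(1+\Delta)$ without joins. We achieve $1+O(\Delta)$ for unfiltered queries with single-attribute marginals when $n=q$, and for filtered queries with such marginals at all these budgets. A further construction gives a nearly tight bound for $O(\log N)$ binary attributes under conjunctive selection calls.

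## I. Introduction

An optimizer that plans `GROUP BY brand, type, size` must predict the number of groups. It already has a component that predicts row counts for select-project-join (SPJ) queries. If that component were perfect, could a few calls to it also settle the number of groups?

**Background:** From a sample alone, the optimal Q-error has order $\sqrt{N/n}$ [2]. Zhang, Yang, Wang and Sui [1] prove that error $\Omega((N/n)^{1/4})$ remains for two attributes with known marginals. They set SPJ estimators aside because existing ones merge distinct values. Their experiments nevertheless point to three aids: better use of marginals, selectivity information, and independent query sampling (IQS).

Their theorem does not limit the combination of these aids, since one exact selectivity separates its two hard tables. This leaves three questions.

**Q1.** Can a perfect SPJ estimator, together with marginals and IQS, count groups with few calls?

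**Q2.** Which marginals help, and by how much?

**Q3.** Do filters or small domains change the answer?

**Contributions and Findings:** The first three results assume a fixed schema, calls of bounded size with comparison predicates, and $1\le q\le n\le cN$.

**(1) A lower bound for every family of marginals that does not determine the answer.** It allows adaptive calls with cyclic and inequality self-joins. In the two-attribute setting of [1], it is $1+\Omega((N/n)^{1/4}/\sqrt q)$.

**(2) A matching estimator for $n=q$.** For unfiltered queries with single-attribute marginals on $k\ge2$ attributes, the optimal Q-error is
$$1+\Theta\Big(\sqrt{(N/q)^{1-1/k}/q}\Big).$$
For other families we determine the Q-error up to a constant factor.

**(3) A tight bound for filtered queries.** Given single-attribute marginals, the exact selectivity and the entire unfiltered GROUP-BY result, the optimal Q-error is $1+\Theta(\sqrt{N/(nq)})$.

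**(4) A bound for small domains.** With $O_\varepsilon(\log N)$ binary attributes, conjunctive selection calls and $n=q$, the Q-error is at least $N^{1/2-\varepsilon}/q$.

**Organization:** Section II gives the model and earlier work. Sections III–VI prove the four results. Section VII discusses what remains open, and Section VIII concludes.

## II. From Row Counts to Group Counts: Concepts and Earlier Bounds

### A. Problem Definition

A table $\mathcal R$ is a multiset of $N$ integer-valued rows. It has a set $G$ of $k\ge 1$ grouping attributes and a disjoint, possibly empty, set $F$ of filter attributes. The filter $\theta$ is a conjunction of ranges on $F$ that some row satisfies. Let $\mathcal D$ be the set of $G$-values of the rows satisfying $\theta$. The target is $D=|\mathcal D|$, and the Q-error of $\hat D$ is $\max(\hat D/D,D/\hat D)$.

**Definition 1 (SPJ call).** Fix $L\ge2|G\cup F|$. A call is a Boolean formula $\varphi$ on $\ell\le L$ rows. It is built from comparisons ($<$, $=$) among their values and at most $L$ constants. The reply is the number of sequences in $\mathcal R^\ell$ satisfying $\varphi$, together with a fresh uniformly random one if any exists.

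**Definition 2 (Optimal error).** A *catalog* $\mathcal H$ is a family of subsets of $G\cup F$. An estimator receives $N$, $\theta$, the exact frequency table (marginal) of $\mathcal R$ on each $H\in\mathcal H$, and $n$ rows sampled uniformly without replacement. It then makes at most $q$ adaptive calls. Let $\mathcal E$ be the infimum of the $Q$ such that some estimator has Q-error at most $Q$ with probability at least $2/3$ on every $(\mathcal R,\theta)$.

**Definition 3 (Cover number).** The *useful sets* are
$$\mathcal U=\{\emptyset\}\cup\{H\cap G: H\in\mathcal H,\ F\subseteq H\}.$$
Let $\rho$ be the least total of nonnegative weights on $\mathcal U$ such that the sets containing each attribute of $G$ weigh at least 1. Put $\rho=\infty$ if some attribute lies in no useful set.

If $\rho=1$, then $G\in\mathcal U$ and the catalog reveals $D$. We therefore assume $\rho>1$ and write
$$\beta=1/\rho,\qquad \Delta=\sqrt{(N/n)^{1-\beta}/q}.$$
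Outside Section VI, constants depend only on $G,F,\mathcal H,L$.

### B. Earlier Bounds and Techniques

**Counting oracles.** The closest work is by Driemel et al. [3]. They show that $\tilde O(\sqrt N)$ range counts suffice, and $\Omega(\sqrt N)$ are needed, to sample a nearly uniform non-empty grid cell. They also estimate the number of such cells. The square-root threshold on large domains, without marginals or joins, is essentially theirs. Like them, we hide a gadget among many intervals. Canonne and Rubinfeld [4] estimate support size additively from samples and exact probabilities. We adapt their inverse-frequency weights and biased-coin argument.

**Conditional sampling.** With conditioning on arbitrary subsets, a constant-factor estimate takes a number of queries doubly logarithmic in the domain size [5]. For duplicate-free sets, interval or subcube samples already give efficient estimates [6].

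**Other tools.** Matching moments or small subgraph counts is a standard route to sampling lower bounds [7], [8]. Our estimators use Feige's split into low and high degrees [9], the stopping rule of Dagum et al. [10], and an extension of the signed edge estimator of Klusowski and Wu [8].

We use two published theorems in Sections III and IV.

- **Hilbert–Waring [11].** For each $e\ge1$ there is $g(e)$ such that every nonnegative integer is a sum of at most $g(e)$ $e$-th powers of positive integers.
- **Fractional cover bound [12].** Every nonempty finite set $\mathcal S$ of tuples over $G$ has at least $|\mathcal S|^\beta$ distinct projections onto some $E\in\mathcal U$.

### C. Limitations of Existing Bounds

The oracle bounds above do not cover marginals or join cardinalities. Both are global statistics that can expose a hidden gadget without locating it. Our construction must match them exactly, while increasing the number of rows by only a constant factor.

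## III. Can a Perfect SPJ Estimator Count Groups?

**Theorem 1.** *Fix $G,F,\mathcal H,L$ with $\rho>1$. There is $c>0$ such that $\mathcal E\ge1+c\Delta$ whenever $1\le q\le n\le cN$.*

In this section, $\theta$ requires every filter attribute to equal 1. A *block of width $w$* is a table with grouping values in $\{1,\dots,w\}$ and filter values in $\{0,1\}$. A *twin pair* $(T^0,T^1)$ consists of two blocks with the same width, row count and marginals on $\mathcal H$. We write $D(T)$ for the group count of $T$ under $\theta$.

### A. Matching the Marginals

**Lemma 1.** *For every real $M\ge1$ there is a twin pair with $O(M)$ rows, $D(T^0)=O(M^\beta)$ and $D(T^1)\ge M$.*

*Proof.* By linear programming duality, there are $z_j\ge0$ with $\sum_{j\in G}z_j=1$ and $\sum_{j\in E}z_j\le\beta$ for all $E\in\mathcal U$. If $\rho=\infty$, put all weight on an uncovered attribute. Let
$$\mathcal X=\prod_{j\in G}\{2,\dots,\lceil M^{z_j}\rceil+1\},\qquad M\le|\mathcal X|\le2^kM.$$

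For $x\in\mathcal X$ and $U\subseteq G$, let $x^U$ agree with $x$ on $U$ and equal 1 elsewhere. Write $[y]$ for the unit mass at $y$, and set
$$\partial_S(x)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}[x^U].$$
Inclusion–exclusion gives $\sum_{S\subseteq G}\partial_S(x)=[x]$. Call $S$ *small* if it lies inside a useful set, and define
$$Z=\sum_{x\in\mathcal X}\ \sum_{S\text{ not small}}\partial_S(x)=\sum_{x\in\mathcal X}[x]-\sum_{x\in\mathcal X}\ \sum_{S\text{ small}}\partial_S(x).$$

The first expression gives $\|Z\|_1\le6^kM$. It also shows that $Z$ has zero marginal on every useful $E$: choose $j\in S\setminus E$ and cancel each $U$ against $U\triangle\{j\}$.

Since $G$ is not small, the second expression shows that $Z=1$ on $\mathcal X$. The rest of its support consists of points $x^U$ with $U$ small. There are at most $4^kM^\beta$ such points.

For $f\in\{0,1\}^F$, let $\chi(f)$ be $1$ if $f$ has an even number of zeros, and $-1$ otherwise. Let $T^1$ and $T^0$ be the positive and negative parts of the signed table $Z(y)\chi(f)$. Its marginal on $H\in\mathcal H$ is the product of the marginal of $Z$ on $H\cap G$ and that of $\chi$ on $H\cap F$. The first factor vanishes if $F\subseteq H$, and the second vanishes otherwise. The row counts agree because $\emptyset\in\mathcal U$. Finally, $\theta$ selects the positive part of $Z$ from $T^1$ and its negative part from $T^0$. ∎

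For example, take two attributes, their marginals and no filter. Then $T^1$ is an $a\times a$ grid plus $a^2$ copies of $(1,1)$, and $T^0$ holds $a$ copies of each $(x,1)$ and each $(1,y)$. The group counts are $a^2+1$ and $2a$. However, the self-joins on both attributes have sizes $a^4+a^2$ and $2a^3$. We next remove all such differences.

### B. Matching the Joins

The *type* of a sequence of $e$ rows records their filter values and all comparisons among their $ek$ grouping values. There are finitely many types for each $e$. Let $\tau_e(T)$ be the vector that counts the sequences in $T^e$ by type. A twin pair is *$e$-balanced* if $\tau_i(T^0)=\tau_i(T^1)$ for $1\le i\le e$.

To *append* one twin pair to another, shift its grouping values by the width of the first pair and take the union on each side. The result is again a twin pair.

**Lemma 2.** *A twin pair with at most $M$ rows, $M\ge1$, can be made $L$-balanced by appending $O(M)$ rows, of which only $O(1)$ are distinct.*

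*Proof.* Every twin pair is $0$-balanced. It suffices to pass from $(e-1)$-balanced to $e$-balanced at the stated cost, and to repeat this $L$ times.

For an $(e-1)$-balanced pair $\Pi$, put $\delta(\Pi)=\tau_e(T^1)-\tau_e(T^0)$. Three operations preserve $(e-1)$-balance.

1. Swapping the sides negates $\delta$.
2. Repeating each row $x$ times multiplies $\delta$ by $x^e$.
3. Appending one such pair to another adds their vectors $\delta$.

To verify the third, consider a sequence of at most $e$ rows that uses both parts. Its type is determined by which positions use the first part and by the types of the two subsequences. Both subsequences are shorter than $e$, so these sequences contribute equally to the two sides.

Hence the vectors $\delta(\Pi)$, over all $(e-1)$-balanced twin pairs, form a subgroup of an integer lattice of fixed dimension. This subgroup has a basis $\delta(\Pi_1),\dots,\delta(\Pi_u)$. We fix the pairs $\Pi_i$ once, independently of $M$.

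The given pair has $\|\delta(\Pi)\|_\infty\le M^e$. Thus $-\delta(\Pi)=\sum_i y_i\delta(\Pi_i)$ for integers $|y_i|=O(M^e)$. By the Hilbert–Waring theorem, $|y_i|=\sum_jx_{ij}^e$ with at most $g(e)$ terms, and each $x_{ij}=O(M)$.

For every $i,j$, append $\Pi_i$ with its rows repeated $x_{ij}$ times, swapping its sides if $y_i<0$. This cancels $\delta(\Pi)$. We have appended $O(1)$ fixed pairs, each with multiplicities $O(M)$. ∎

### C. Hiding the Blocks

Lemmas 1 and 2 give a constant $C_1\ge1$ and, for each $M\ge1$, an $L$-balanced twin pair with at most $C_1M$ rows and
$$D_0:=D(T^0)\le C_1M^\beta,\qquad D(T^1)\ge M.$$
Let $w$ be its width, and choose
$$J=10^5Lq,\qquad M=\frac{Nq}{2C_1Jn}=\Theta(N/n).$$
For small enough $c$, the condition $n\le cN$ ensures $C_1M^{\beta-1}\le1/2$. The gap $\Gamma=D(T^1)-D_0$ is then at least $M/2$.

For $b\in\{0,1\}^J$, build $\mathcal R_b$ from $J$ clusters. Cluster $i\ge1$ is $T^{b_i}$ with its grouping values shifted into $I_i=[iw+1,iw+w]$. The clusters hold at most $Nq/(2n)\le N/2$ rows. Fill the table with copies of the all-ones row. The catalog does not depend on $b$, and
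$$D(\mathcal R_b)=1+JD_0+\Gamma\sum_i b_i.\tag{1}$$

**Lemma 3.** *Any estimator on $\mathcal R_b$ can be simulated by a randomized algorithm that, for every $b$, reads at most $3Lq$ bits of $b$ in expectation.*

*Proof.* Cluster sizes do not depend on $b$. To produce the sample, choose $n$ row positions and read the bits of the clusters they hit. This reads at most $q/2$ bits in expectation.

For a call $\varphi$, first read $b_i$ for the at most $L$ intervals $I_i$ that contain a constant of $\varphi$. The *signature* of a sequence lists the cluster of each row, treating the filler as one more cluster.

Flipping any other bit $b_i$ leaves the number of satisfying sequences of each signature unchanged. To see this, fix the rows at all positions outside cluster $i$. Their values, the constants and all filter values lie outside $I_i$. Thus $\varphi$ depends on the remaining $e\le L$ rows only through their type, and $\tau_e(T^0)=\tau_e(T^1)$.

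The simulator can therefore compute the count and draw the signature of the random answer. It then reads the at most $L$ bits named by that signature and draws a uniform satisfying sequence with that signature. Each call costs at most $2L$ reads. ∎

*Proof of Theorem 1.* Suppose an estimator achieves Q-error $Q$. Let $\mu_0,\mu_1$ be distributions of $b$ under which its outputs are within total variation distance $0.2$. Suppose that $D\le u$ under $\mu_0$ and $D\ge v$ under $\mu_1$, each with probability at least $0.95$. Then
$$Q^2\ge v/u.\tag{2}$$
Otherwise the events $\hat D\le Qu$ and $\hat D\ge v/Q$ would be disjoint, with total probability at least $4/3-0.3>1$ under $\mu_0$.

Put $h=JM^{\beta-1}$. Then $1/h=\Theta(\Delta^2)$ and $1+JD_0\le2C_1hM\le4C_1h\Gamma$.

*Case $h\le400$.* Compare $b=0$ with a uniformly random unit vector. With shared randomness, the simulations agree unless the run on $b=0$ reads the chosen bit. This has probability at most $3Lq/J<0.2$. By (1) and (2), $Q^2\ge1+1/(4C_1h)$. Since $h\le400$, this gives $Q\ge1+\Omega(h^{-1/2})$.

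*Case $h>400$.* Compare independent bits of mean $f_0=h/J\le1/2$ with independent bits of mean $f_1=(h+20\sqrt h)/J\le2f_0$. Each newly read bit contributes Kullback–Leibler divergence at most
$$\frac{(f_1-f_0)^2}{f_0(1-f_0)}\le\frac{800}J.$$
By the chain rule, the total is at most $2400Lq/J=0.024$. Pinsker's inequality bounds the distance by $0.11$.

By Chebyshev's inequality, $\sum_i b_i\le h+5\sqrt h$ under $\mu_0$ and $\sum_i b_i\ge h+10\sqrt h$ under $\mu_1$, each with probability at least $0.96$. Therefore
$$Q^2\ge1+\frac{5\sqrt h\,\Gamma}{(4C_1+2)h\Gamma}.$$
Since $h>400$, again $Q\ge1+\Omega(h^{-1/2})=1+\Omega(\Delta)$. ∎

## IV. Can the Lower Bound Be Reached?

**Theorem 2.** *Let $\rho>1$ and $1\le n=q\le N$. Then $\mathcal E=O(1+\Delta)$. If $\rho$ is an integer and $G$ is a union of $\rho$ useful sets, then $\mathcal E\le1+O(\Delta)$. Both estimators use only conjunctive range selections.*

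Our estimators make at most $C_2s$ calls for a parameter $s$, so we take $s=\lfloor q/C_2\rfloor$. The case $s=0$ is handled separately. Call $Y$ a *coarse estimate* if $Y=O(D)$ and $D=O((1+\Delta^2)Y)$. Then $Y\sqrt{1+\Delta^2}$ has Q-error $O(1+\Delta)$.

### A. Three Building Blocks

**Listing.** Call $\theta$ together with a box of grouping values. If a combination $x$ is returned, split the rest of the box into at most $2k$ boxes, according to the first coordinate that differs from $x$ and the direction of the difference. Continue on these boxes. A run that finds $j$ combinations, whether it stops early or exhausts the box, uses at most $1+2kj$ calls.

**Weighted sample.** Let $r$ be $N$ divided by the number of sampled rows. For $x\in\mathcal D$, let $m_x$ and $c_x$ count its qualifying rows in the table and in the sample. One call reveals $m_x$. Define
$$w_x=rc_x/m_x\le r,\qquad X=\sum_xw_x.$$
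Then $\mathbb EX=D$. Sampling without replacement has no larger variance than sampling with replacement, so $\operatorname{Var}X\le r\sum_x1/m_x\le rD$. In particular,
$$\Pr[X\ge D/2]\ge0.99\quad\text{if }D\ge400r.\tag{3}$$

**Truncated degrees.** For $E\in\mathcal U$, the projection $P_E$ of $\mathcal D$ onto $E$ is known. For nonempty $E$, it is obtained by applying $\theta$ to the marginal on $E\cup F$. Let $\deg(v)$ count the combinations in $\mathcal D$ that extend $v\in P_E$, and put
$$W_E=\sum_{v\in P_E}\min(\deg(v),s),\qquad W=\max_{E\in\mathcal U}W_E.$$

**Lemma 4.** *We have $\min\{D/2^{k+1},\,s(D/2)^\beta\}\le W\le D$. With $O(s)$ calls one can compute $\hat W$ that is within a factor 3 of $W$ with probability at least $0.99$.*

*Proof.* The upper bound is immediate. If at least half the combinations have a useful projection of degree at most $s$, then $\sum_EW_E\ge D/2$, and there are at most $2^k$ terms. Otherwise, apply the fractional cover bound to the remaining combinations. Some $P_E$ then contains at least $(D/2)^\beta$ values of degree above $s$.

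To estimate $W_E$, draw independent uniform $v\in P_E$ and find $\min(\deg(v),s)$ by listing. Stop at the first time $\nu$ when the sum reaches $As$, where $A=400\cdot2^k$. Output $|P_E|As/\nu$. Every term lies in $[1,s]$, so this takes $O(s)$ calls.

Let $\mu=W_E/|P_E|$ and $\nu_0=As/\mu\ge A$. The output equals $W_E\nu_0/\nu$. Each partial sum has variance at most $s$ times its mean. Chebyshev's inequality at times $\lfloor\nu_0/2\rfloor$ and $\lceil2\nu_0\rceil$ shows that $\nu\le\nu_0/2$ and $\nu>3\nu_0$ each have probability at most $2/A$. Take the largest output and a union bound over $E$. ∎

### B. Combining the Blocks

*Proof of Theorem 2.* If $s=0$, then $n=q=O(1)$ and $\Delta^2=\Theta(N^{1-\beta})$. The number $\max_E|P_E|$ lies in $[D^\beta,D]$, so it is a coarse estimate. This proves both claims in that case.

Otherwise, keep $s$ random rows of the sample. Then $r=N/s$ and $r^{1-\beta}/s=\Theta(\Delta^2)$. Compute $X$ with at most $s$ calls and set $Y=\max(X,\hat W)$.

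Markov's inequality and Lemma 4 give $Y\le100D$ with probability at least $0.98$. If $D\ge400r$, then (3) gives $Y\ge D/2$. If $D<400r$, Lemma 4 gives
$$D/W=O(1+D^{1-\beta}/s)=O(1+\Delta^2).$$
Thus $Y$ is coarse with probability at least $0.97$, which proves the first claim.

For the second claim, we may assume that $\Delta$ is below a small constant, since otherwise the first claim suffices. Rescaling $Y$ then gives $D'$ with $D\le D'=O(D)$.

Write $G=E_1\cup\dots\cup E_\rho$ and let $p=\min(1,s/D')$. Independently for each $i$ and $v\in P_{E_i}$, draw a bit $\xi_i(v)$ of mean $p$. List all extensions of the values with bit 1. This takes $O(pD)=O(s)$ calls in expectation, and we abort at 100 times that bound. Compute
$$V=\sum_{x\in\mathcal D}\Big[1-\prod_{i=1}^\rho\Big(1-\frac{\xi_i(x_{E_i})}p\Big)\Big].$$
Unlisted combinations contribute zero, so $V$ is available. For two sets, these are the weights of [8].

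Each factor in the product has mean zero and second moment $1/p-1$. Two different combinations differ on some $E_i$, so their products are orthogonal. Hence
$$\mathbb E(V-D)^2=D(1/p-1)^\rho\le D(D'/s)^\rho.$$
By Chebyshev's inequality, each of
$$|V-D|\le10\sqrt{D(D'/s)^\rho},\qquad |X-D|\le10\sqrt{Dr}$$
holds with probability at least $0.99$. Output $V$ if $(D'/s)^\rho\le r$, and $X$ otherwise. A minimum is at most a weighted geometric mean, so
$$\frac{\min\{(D'/s)^\rho,r\}}D\le\frac{(D'/s)\,r^{1-\beta}}D=O(\Delta^2).$$
With probability at least $0.9$, the relative error is therefore $O(\Delta)$ and the Q-error is $1+O(\Delta)$. ∎

**O1: For $n=q$, bounded Q-error takes $\Theta(N^{(\rho-1)/(2\rho-1)})$ calls, with or without joins.** This follows by solving $\Delta=1$ in Theorems 1 and 2.

| Query and catalog | $\rho$ | Calls |
|---|---|---|
| Unfiltered, two attributes, both marginals | $2$ | $\Theta(N^{1/3})$ |
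| Unfiltered, single-attribute marginals, $k\ge2$ | $k$ | $\Theta(N^{(k-1)/(2k-1)})$ |
| Unfiltered, all $t$-attribute marginals, $t<k$ | $k/t$ | $\Theta(N^{(k-t)/(2k-t)})$ |
| Filtered, full marginals on $G$ and on $F$ | $\infty$ | $\Theta(N^{1/2})$ |

## V. How Much Does Selectivity Help Filtered Queries?

Let $F\ne\emptyset$, and let the catalog consist of all single attributes together with $G$ and $F$. It supplies the unfiltered count and the selectivity, which are the inputs of the filtered heuristic in [1]. Yet its only useful set is $\emptyset$, so $\rho=\infty$. Here we can match Theorem 1 even when the stored sample is much larger than the number of calls.

**Theorem 3.** *If $\rho=\infty$ and $1\le q\le n\le cN$, then $\mathcal E=1+\Theta(\sqrt{N/(nq)})$.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, use the whole sample, so $r=N/n$. Let $d\le D$ be the number of distinct qualifying combinations in it. Note that $X\le rd$. If $s=0$, then $\Delta^2=\Theta(r)$ and $\max(1,d)$ is coarse by (3), which suffices.

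Otherwise $r/s=\Theta(\Delta^2)$. List up to $s+1$ combinations. This finds $D$ exactly unless $D>s$, so assume $D>s$.

Draw $x_1,\dots,x_s$ independently and uniformly from the $d$ sampled combinations, and query their frequencies. Put $X'=(d/s)\sum_iw_{x_i}$, with $X'=0$ if $d=0$. Given the sample, $X'$ has mean $X$ and variance at most $(d/s)\sum_xw_x^2\le drX/s$. Therefore
$$\mathbb E(X'-D)^2\le rD+rD^2/s\le2rD^2/s.$$
When $\Delta$ is below a small constant, Chebyshev's inequality shows that $X'$ has Q-error $1+O(\Delta)$ with probability at least $0.9$.

For larger $\Delta$, it suffices to show that $Y=\max(s,d,X')$ is coarse. By Markov's inequality, $Y\le100D$ with probability at least $0.99$. If $D<400r$, then $D\le400(r/s)Y$.

If $D\ge400r$, condition on a sample with $X\ge D/2$, using (3). If $d\ge Xs/(400r)$, then $D\le800(r/s)Y$. Otherwise the conditional variance of $X'$ is at most $X^2/400$, so $X'\ge X/2\ge D/4$ with probability at least $0.99$. ∎

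**O2: For these filtered queries, $q\le n$ perfect calls improve the worst-case error term $\sqrt{N/n}$ by a factor $\Theta(\sqrt q)$.** Even the entire unfiltered result does not improve this order.

## VI. Do Small Domains Make the Problem Easy?

Theorem 1 uses large ordered domains, whereas the Census workload in [1] has many attributes with few values each. For conjunctive selections, such tables can be nearly as hard. Logarithms below have base 2.

**Theorem 4.** *For every $\varepsilon>0$ there are an integer $g$ and $\eta>0$ such that the following holds for large $N$. Consider unfiltered queries on $k=g\lceil\log N\rceil$ binary attributes, with all marginals on at most $\eta\log N$ attributes known. Let $1\le n=q\le N$, and restrict calls to conjunctions of conditions "attribute = constant" on one row. Then*
$$N^{1/2-\varepsilon}/q\ \le\ \mathcal E\ \le\ 1+O(\sqrt{kN}/q).$$

*Proof.* The estimator of Theorem 3 depends on $k$ only through the cost of listing, and on binary attributes boxes are conjunctions. Taking $C_2=\Theta(k)$ gives the upper bound. When $s=0$, its error is $O(\sqrt{N/q})$, which is within the bound because $q=O(k)$.

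For the lower bound, assume $q\le N^{1/2-\varepsilon}$, since otherwise it is trivial. Choose $\alpha\in(0,1/2)$ with binary entropy at most $\varepsilon$, and set
$$g=2^{1+\lceil3/\alpha\rceil},\quad\eta=\alpha/3,\quad J=30kq,\quad w=\lfloor\log(N/J)\rfloor,\quad t=\lfloor\alpha w\rfloor.$$
For large $N$, we have $w\ge\frac12\log N$ and $t\ge\eta\log N$.

We need a small linear code $\mathcal C\subseteq\{0,1\}^w$ that is uniform on every $t$ coordinates. As in the Gilbert–Varshamov construction, choose the columns of a generator matrix greedily, so that any $t$ are linearly independent. This is possible with $m$ rows once $2^m>\sum_{i<t}\binom wi$. Hence we can take $|\mathcal C|\le2\cdot2^{\varepsilon w}\le2N^\varepsilon$.

Split $gw$ of the attributes into $w$ groups of size $g$. Form a random subcube by leaving one uniformly chosen attribute free in each group and fixing all other attributes to independent random bits. A conjunction *cuts* the subcube if it intersects it and fixes more than $t$ free attributes.

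Suppose a conjunction fixes $j$ attributes, of which $j_l$ lie in group $l$ and $I$ are free. Then
$$\Pr[\text{cut}]\le\mathbb E\big[2^{I-j}(g/2)^{I-t}\big]=(2/g)^t2^{-j}\prod_l\Big(1+\frac{(g-1)j_l}g\Big)\le(2/g)^t\le\frac1N.$$
Draw $J$ independent subcubes. A given conjunction cuts at least $2k$ of them with probability at most $(J/N)^{2k}\le4^{-k}$. There are only $3^k$ satisfiable conjunctions. We can therefore fix the subcubes so that every conjunction cuts fewer than $2k$.

For $b\in\{0,1\}^J$, give cluster $i$ exactly $2^w$ rows in subcube $i$. If $b_i=1$, use every point once. If $b_i=0$, place each word of $\mathcal C$ on the free attributes $2^w/|\mathcal C|$ times. Fill the table with zero rows.

A conjunction that does not cut subcube $i$ has the same count in both versions of cluster $i$. So the marginals do not depend on $b$. A call can be simulated by reading the bits of the cut clusters and of the cluster that supplies the random row. Including the sample, at most $3kq=J/10$ bits are read.

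Compare $b=0$, where $D\le3JN^\varepsilon$, with a random unit vector, where $D\ge2^w\ge N/(2J)$. The outputs are within distance $0.1$, so (2) gives $Q^2\ge N^{1-\varepsilon}/(6J^2)$. Since $J=O(q\log N)$, the claim follows for large $N$. ∎

## VII. Discussion

**Main Findings.**

- **On Q1:** Merging values into buckets is not the only obstacle to reusing SPJ estimators. With $n=q$, even exact answers to bounded-size comparison queries must be requested polynomially many times for bounded Q-error (**O1**).
- **On Q2:** That exponent depends only on $\rho$. A marginal that omits any filter attribute does not affect it.
- **On Q3:** A filter can remove the entire worst-case benefit of the unfiltered result (**O2**). For conjunctive calls, logarithmically many binary attributes already force an exponent close to $1/2$.

**Research Opportunities.**

- **Closing the remaining ranges.** For finite $\rho$ and $n\gg q$, we do not claim that Theorem 1 is tight. When no optimal cover is integral, Theorem 2 determines the order of the Q-error but not the rate at which it approaches 1.
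- **Allowing richer calls.** Our constants depend on $L$ through a non-explicit lattice basis, so joins of growing size are not covered. Some restriction on predicates is necessary, because arbitrary subsets make the problem easy [5].

## VIII. Conclusion

We have given a worst-case limit on improving GROUP-BY estimates through marginals, exact cardinalities of bounded-size comparison queries, and query-time sampling. On a fixed schema, range selections attain this limit up to constants when the sample and call budgets are equal. For filtered queries with single-attribute marginals, they attain it at every budget $1\le q\le n\le cN$.
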